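# Limits of oracle efficiency for honest confidence bands for derivatives of repeated functional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Confidence bands for the $\nu$-th derivative of the mean of repeatedly recorded curves are known to match an oracle band when the curves are smooth. We ask what remains possible if a band must keep its level without a known bound on the $\nu$-th derivatives of the curves. Suppose that the curves and the $p$-th derivative of their mean have known bounds, and that the errors are Gaussian with known variance. For a fixed number of visits and a dense grid, an asymptotically honest band can match the oracle at smooth nondegenerate laws if and only if $p>2\nu$. For $p\le2\nu$ we obtain the optimal radius, with its constant, on interior intervals when the visits are smooth and exchangeable and the mean is a polynomial of degree below $p$. For $n$ subjects and any number $m$ of visits, we also find the order of the optimal radius at smooth independent visits. With $\gamma=1-\nu/p$, it is the usual rate plus $n^{-\gamma}$, $(n\sqrt m)^{-\gamma}$ or $(nm)^{-\gamma}$, according as the band must be valid for arbitrarily dependent, uncorrelated or independent visits.

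## 1. Introduction

Many studies record a curve at each of $m$ visits of $n$ subjects, and the velocity or acceleration of the mean curve $\mu$ is often of interest. Extending [9], Cao [8] constructed simultaneous confidence bands for $\mu^{(\nu)}$ from such data. These bands are oracle efficient: they agree asymptotically with the band based on completely observed curves. This is a limit theorem at a fixed law under which the individual curves have Hölder continuous $\nu$-th derivatives. Cao also reports that imposing a correlation structure on the visits improves performance, although the limit theorem shows no such gain.

Minimax rates for the mean were obtained in [7, 3]. For derivatives, the closest work is that of Berger and Holzmann [4]. They prove that the $\sqrt n$ rate holds for smooth paths and fails for rough ones, and they suggest assessing path smoothness from the data before a band is built. This leaves open whether a band can be valid for rough paths and still be as narrow as Cao's when the paths happen to be smooth.

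We answer this question with matching lower and upper bounds. The obstacle is a subpopulation of probability about $1/n$ whose curves vary rapidly. A sample can miss it entirely, even though differentiation magnifies its effect on the mean. For bounded curves and bounded $\mu^{(p)}$, it forces a radius of order at least $n^{-(1-\nu/p)}$. With Gaussian errors, fixed $m$ and the grid condition of [8], uniform validity is then compatible with oracle efficiency exactly when $p>2\nu$. When $m$ grows, a correlation structure limits the effect of the missed subjects and can improve the rate. Independence can improve it further, so uncorrelated and independent visits lead to different answers.

The use of rare events goes back to Bahadur and Savage [1]. For a bounded scalar mean, honesty and efficiency are compatible [16]; see [17] for lower bounds at each law and [15] for variance-adaptive bounds in smooth Banach spaces. Bastian [2] gives uniformly valid bands for $\mu$ itself with rough paths. The impossibility results in [14, 11] concern adaptation to the smoothness of the regression function. Here that smoothness is known, and the unknowns are the smoothness of the paths and their dependence. To our knowledge, the threshold, the constant and the dependence-specific rates below are new.

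Section 2 introduces the model and Section 3 states the results. Section 4 constructs the bands and Section 5 gives two examples. All proofs are in the Appendix.

## 2. The model and estimates

### 2.1. Classes of dependent functional data

We observe
$$Y_{ijl}=X_{ij}(l/N)+\varepsilon_{ijl},\qquad 1\le i\le n,\ 1\le j\le m,\ 1\le l\le N,$$
with independent $N(0,\sigma^2)$ errors. The vectors $(X_{i1},\dots,X_{im})$ are i.i.d. with law $P$ on $C[0,1]^m$, and $EX_{ij}=\mu$ for every $j$. We also write $P$ for the probability governing the data. Averages over the visits of subject $i$ are denoted by $\bar X_i,\bar Y_i,\bar\varepsilon_i$, and averages over all curves by $\bar X,\bar Y$.

Put $\|f\|_{(0)}=\|f\|_\infty$. For an integer $k\ge0$ and $0<x\le1$, let $\|f\|_{(k+x)}$ be $\max_{r\le k}\|f^{(r)}\|_\infty$ plus the $x$-Hölder seminorm of $f^{(k)}$. Fix integers $1\le\nu<p$ and known constants $0\le\beta<\nu$, $2<\eta\le\infty$ and $L,B>0$. The class $\mathcal P_{\rm all}$ consists of the laws for which $\mu^{(p-1)}$ is Lipschitz and
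$$\|\mu^{(p)}\|_\infty\le L,\qquad \max_j\big\|\,\|X_{ij}\|_{(\beta)}\big\|_{L^\eta}\le B. \tag{2.1}$$
Our results are governed by
$$\gamma=\frac{p-\nu}{p-\beta},\qquad \kappa=1-\frac1\eta .$$
*Bounded curves* means $\beta=0$ and $\eta=\infty$, so that $\gamma=1-\nu/p$ and $\kappa=1$.

For a correlation matrix $\mathbf R=(\rho_{jj'})$, let $\mathcal P_{\mathbf R}\subset\mathcal P_{\rm all}$ contain the laws with
$$\mathrm{Cov}\{X_{ij}(s),X_{ij'}(t)\}=\rho_{jj'}G(s,t)$$
for some $G$. The separable class $\mathcal P_{\rm sep}=\bigcup_{\mathbf R}\mathcal P_{\mathbf R}$ includes the exchangeable, autoregressive and Toeplitz structures of [8, Section 4.1]. Write $\mathcal P_{\rm unc}$ for $\mathcal P_{\mathbf R}$ with $\mathbf R$ the identity, and $\mathcal P_{\rm iid}$ for its subclass with i.i.d. visits.

A band $[\hat u_-,\hat u_+]$ has radius $\mathrm{rad}=\sup_s\{\hat u_+(s)-\hat u_-(s)\}/2$. It is *honest over* $\mathcal P$ if it contains $\mu^{(\nu)}$ with probability at least $1-\alpha$ under every $P\in\mathcal P$. We evaluate the radius at smooth laws. Fix $A\ge1$ and $\delta\in(0,1]$, and call $P\in\mathcal P_{\rm all}$ *regular* if $E\|X_{ij}\|_{(\nu+\delta)}^4\le A^4$ for all $j$.

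### 2.2. Estimation procedure

Let $1/h$ be an integer with $Nh\ge2p$. Take a $C^\infty$ function $\chi$ supported in $[-1,1]$ whose integer translates sum to one. For $y\in\mathbb R^N$, let $\Pi_ky$ be the least squares polynomial of degree below $p$ fitted to the points $(l/N,y_l)$ with $|l/N-kh|\le h$. Define
$$T_hy(s)=\frac{d^\nu}{ds^\nu}\sum_{k=0}^{1/h}\chi(s/h-k)\,\Pi_ky(s),\qquad v_h^2=\frac{\log(2/h)}{Nh^{2\nu+1}}. \tag{2.2}$$
We apply $T_h$ to a function through its grid values, and estimate $\mu^{(\nu)}$ by $T_h\bar Y$.

## 3. Confidence bands

Assumption (A1) in the Appendix, on the errors and the level $\alpha\le0.1$, holds throughout.

### 3.1. A lower bound at individual laws

**THEOREM 1.** *Let $P\in\mathcal P$ satisfy (2.1) with $L/2$ and $B/2$. Every band that is honest over $\mathcal P$, even one computed from the complete curves, satisfies $P(\mathrm{rad}\ge c\,d^{\gamma})>1/2$ in each of the following cases.*

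1. *$\mathcal P=\mathcal P_{\rm all}$ and $d=n^{-\kappa}$.*
2. *$\mathcal P=\mathcal P_{\mathbf R}$ and $d=n^{-\kappa}\Lambda^{-1}(\mathbf 1^{\rm T}\mathbf R^{-1}\mathbf 1)^{-1/2}$, where $\mathbf R=\mathbf M\mathbf M^{\rm T}$ is invertible and the rows of $\mathbf M$ have $\ell^1$ norm at most $\Lambda$.*
3. *$\mathcal P=\mathcal P_{\rm iid}$ and $d=(nm)^{-\kappa}$.*

*The constant $c>0$ depends only on $p,\nu,\beta,L,B$.*

The proof perturbs $P$ by a single $C^\infty$ component with bounded scores. Qualitative assumptions such as finite rank or smooth eigenfunctions therefore do not remove the bound.

### 3.2. The value of a correlation structure

Let $\mathcal P_0$ consist of the regular laws in $\mathcal P_{\rm iid}$ with $\mathrm{Var}\{N^{-1}\sum_lX_{11}(l/N)\}\ge A^{-2}$. Let $w(\mathcal P)$ be the infimum of those $w$ for which some band, honest over $\mathcal P$, has $P(\mathrm{rad}\le w)\ge1/2$ for all $P\in\mathcal P_0$. Thus $w(\mathcal P)$ is the cost of guarding against $\mathcal P$ when the visits are in fact smooth and independent.

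**THEOREM 2.** *Let $A$ be a sufficiently large constant. There is $n_0$ such that, uniformly in $n,N\ge n_0$ and $m\ge1$,*
$$w(\mathcal P)\asymp\frac1{\sqrt{nm}}+N^{-(p-\nu)}+\Big\{\frac{\log(nmN)}{nmN}\Big\}^{\frac{p-\nu}{2p+1}}+d^{\gamma}, \tag{3.1}$$
*where*
$$d=\begin{cases}n^{-\kappa},&\mathcal P=\mathcal P_{\rm all},\\ n^{-\kappa}m^{-1/2},&\mathcal P=\mathcal P_{\rm unc},\\ (nm)^{-\kappa},&\mathcal P=\mathcal P_{\rm iid}.\end{cases}$$
*If $m\le n^{1-2/\eta}$, the rate for $\mathcal P_{\rm unc}$ holds for every $\mathcal P$ with $\mathcal P_{\rm unc}\subset\mathcal P\subset\mathcal P_{\rm sep}$.*

The first three terms are the estimation rate of [4] for $nm$ smooth curves, and the fourth is the additional cost of honesty. In the stated range of $m$, the gain over $\mathcal P_{\rm all}$ comes from separability. Knowing the correlation matrix adds at most a constant factor.

### 3.3. Oracle efficiency and exact constants

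Now let $m$ be fixed and the grid dense, as in Assumption (A2). A sequence of bands is *asymptotically honest* if its infimum coverage over $\mathcal P_{\rm all}$ has limit inferior at least $1-\alpha$.

For regular $P$, let $\Omega$ be the covariance function of $\bar X_1^{(\nu)}$, and let $Z$ be a centred Gaussian process with covariance $\Omega$. If $\min_s\Omega(s,s)>0$, let $Q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\sup_s|Z(s)|\Omega(s,s)^{-1/2}$. A band is *oracle efficient at $P$* if its boundaries are uniformly within $o_P(n^{-1/2})$ of the oracle band of [8],
$$\bar X^{(\nu)}(s)\pm n^{-1/2}\Omega(s,s)^{1/2}Q_{1-\alpha}.$$

**THEOREM 3.** *Assume (A1) and (A2), and consider the regular laws with $\min_s\Omega(s,s)\ge A^{-2}$.*

1. *If $\kappa\gamma>1/2$, some asymptotically honest band is oracle efficient at all these laws.*
2. *If $\kappa\gamma\le1/2$, no asymptotically honest band is oracle efficient at any of these laws for which both inequalities in (2.1) are strict.*

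For bounded curves, $\kappa\gamma>1/2$ means $p>2\nu$. To describe the remaining cases, let $K$ be the supremum of $f^{(\nu)}(0)$ over functions with $|f|\le1$ and $|f^{(p)}|\le1$ on $\mathbb R$. Kolmogorov [12] showed that
$$K=F_{p-\nu}F_p^{-(1-\nu/p)},\qquad F_r=\frac4\pi\sum_{k\ge0}\Big\{\frac{(-1)^k}{2k+1}\Big\}^{r+1}.$$
Fix a compact interval $I\subset(0,1)$ of positive length, and put $t_\alpha=\log(1/\alpha)$. Let $q(t)$ be the $(1-\alpha e^t)$-quantile of $\sup_I|Z|$, with $q(t_\alpha)=0$. Define
$$H(L)=\begin{cases}KL^{\nu/p}(Bt_\alpha)^{1-\nu/p},&p<2\nu,\\[2pt] \max_{0\le t\le t_\alpha}\{q(t)+K\sqrt{LBt}\},&p=2\nu.\end{cases}$$

**THEOREM 4.** *Assume (A1) and (A2), bounded curves and $p\le2\nu$. Coverage and radius refer to $I$. Let $\epsilon>0$.*

1. *Some asymptotically honest band satisfies $P\{n^\gamma\mathrm{rad}\le H(L)+\epsilon\}\to1$ at every regular $P$ for which $p<2\nu$, or $\mu^{(p)}=0$, or $q$ is concave.*
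2. *Let $P$ be regular with $L'=L-\|\mu^{(p)}\|_\infty>0$. If $p=2\nu$, let the visits be exchangeable and smooth as in (A3). Then no asymptotically honest band satisfies $P\{n^\gamma\mathrm{rad}\le H(L')-\epsilon\}\to1$.*

The two constants agree when $\mu^{(p)}=0$. We do not determine the exact constant at other means.

## 4. Implementation

### 4.1. A band for finite samples

For $\mathcal P_{\rm iid}$, let $W_1,\dots,W_k$ be the $k=nm$ smoothed curves $T_hY_{ij\cdot}$. For the other classes, let $k=n$ and $W_i=T_h\bar Y_i$. With independent uniform signs $e_i$, put
$$\hat S=E_e\Big\|k^{-1}\sum_ie_i(W_i-\bar W)\Big\|_\infty. \tag{4.1}$$
The band of Theorem 2 is
$$T_h\bar Y\pm C_0\big\{\hat S+v_h(nm)^{-1/2}+h^{p-\nu}+\hat\Delta\big\}, \tag{4.2}$$
where $C_0$ is a large constant, which we have not optimized, and
$$h\asymp\max\big[N^{-1},\{\log(nmN)/(nmN)\}^{1/(2p+1)},d^{1/(p-\beta)}\big].$$

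The term $\hat\Delta$ allows for unseen subjects. For $\mathcal P_{\rm all}$ and $\mathcal P_{\rm iid}$, take $\hat\Delta=h^{\beta-\nu}d$. For the separable classes, form $D_{ijl}=(Y_{2i,j,l}-Y_{2i-1,j,l})/\sqrt2$. Let $S_1,S_2,S_3$ be the averages over $i\le n/2$ of $\|T_hD_{i1\cdot}\|_\infty^2$, $\bar D_{i\cdot\cdot}^2$ and $\bar D_{i1\cdot}^2$, where a bar averages over the dotted indices. Take $\hat\Delta=(\hat\tau\hat V/n)^{1/2}$, with
$$\hat V=S_1+v_h^2+h^{2(\beta-\nu)}n^{2/\eta-1},\qquad \hat\tau=\min\Big\{1,\frac{S_2+1/m}{(\alpha S_3/10-\sigma^2/N)_+}\Big\}.$$
For $\mathcal P_{\rm unc}$, use $\hat\tau=1/m$ instead.

### 4.2. Screened bands

Given finitely many smoothers, let $W_i$ be the vector of their outputs on $\bar Y_i$. The norm of such a vector is the largest norm of a component. Put $\hat Z=n^{-1/2}\sum_i\zeta_i(W_i-\bar W)$, with independent standard normal $\zeta_i$. The bands below are replaced by the whole real line outside the event
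$$\mathcal E=\Big\{n^{-1}\sum_i\|W_i\|_{(\delta')}^4\le A'\Big\}.$$
Here $\delta'>0$ is a small constant and $A'$ is a large multiple of $A^4$.

For Theorem 3, use the single smoother $T_h$ with $h\asymp n^{-x}$, where
$$\frac1{2(p-\nu)}<x<\min\Big\{\frac\theta{2\nu+1},\frac{\kappa-1/2}{\nu-\beta}\Big\} \tag{4.3}$$
and $\theta$ is the exponent in (A2). Such an $x$ exists when $\kappa\gamma>1/2$. Compute $\hat\Omega$ and $\hat Q_{1-\alpha}$ from the conditional law of $\hat Z$. Report $\bar W(s)\pm n^{-1/2}\hat\Omega(s,s)^{1/2}\hat Q_{1-\alpha}$ if $\min_s\hat\Omega(s,s)\ge A^{-2}/2$, and the real line otherwise.

For Theorem 4, take the kernel $\psi$ and the number $u$ of Lemma 5 below. For $a\in(0,t_\alpha]$, put $h_a=\{Ba/(nL)\}^{1/p}$ and
$$T_a^*y(s)=h_a^{-\nu}\int\psi(x)\,y_{\lceil N(s+h_ax)\rceil}\,dx,\qquad b_a(t)=L^{1-\gamma}(Ba)^\gamma\{u+\|\psi\|_1t/a\}.$$
The sum $u+\|\psi\|_1$ can be made at most $K$ plus any positive number, and $b_a(0)\to0$ as $a\to0$. By compactness, we can therefore choose $\psi$ and a finite set $\mathcal A$ with
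$$\min_{a\in\mathcal A}b_a(t)\le KL^{1-\gamma}(Bt)^\gamma+\epsilon/3,\qquad0\le t\le t_\alpha. \tag{4.4}$$
Use the smoothers $T_a^*$, $a\in\mathcal A$, on $I$. Let $\hat q(t)$ be the conditional $(1-\alpha e^t)$-quantile of $\|\hat Z\|_\infty$, with $\hat q(t_\alpha)=0$. Set $\hat r_a(t)=n^{-1/2}\hat q(t)+n^{-\gamma}\{b_a(t)+\epsilon/3\}$ and
$$\hat u_+=\max_t\min_a\{T_a^*\bar Y+\hat r_a(t)\},\qquad\hat u_-=\min_t\max_a\{T_a^*\bar Y-\hat r_a(t)\}. \tag{4.5}$$

## 5. Two examples

Consider bounded curves and $p=4$, the smoothness corresponding to the cubic splines of [8].

*Velocity.* Let $\nu=1$, and let $N$ be so large that the two middle terms of (3.1) are negligible. Under arbitrary dependence, a radius of order $(nm)^{-1/2}$ is attainable exactly when $m=O(n^{1/2})$. Further visits do not improve the order. Under an unknown separable structure, this radius is attainable throughout $m\le n$. For uncorrelated visits the limit is $m=O(n^2)$, and for independent visits there is none.

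*Acceleration.* The case $\nu=2$ is critical, with $K=\sqrt{6/5}$. Let $X_{ij}(s)=\xi_{ij1}\cos2\pi s+\xi_{ij2}\sin2\pi s$, with i.i.d. centred scores bounded by $B/2$, and let $I$ have length at least $1/2$. Then $\Omega(s,s)=\varsigma^2$ is constant and $q(t)=\varsigma\sqrt{2(t_\alpha-t)}$. By Theorem 4, the optimal radius is asymptotic to
$$\big\{2\log(1/\alpha)\,(\varsigma^2+3LB/5)/n\big\}^{1/2}.$$
This is the oracle radius with $3LB/5$ added to the variance.

## Appendix

Constants $c,C>0$ may change from line to line and do not depend on $n,m,N$.

### A.1. Technical assumptions

(A1) The errors are i.i.d. $N(0,\sigma^2)$ and independent of the curves, $\sigma>0$ is known, and $0<\alpha\le0.1$.

(A2) The number $m$ is fixed, $n\to\infty$, and $N\ge n^\theta$ for some $\theta>(1+2\nu)/\{2(p-\nu)\}$.

(A3) The visits are exchangeable, and $\|X_{ij}\|_{(p)}$ is almost surely bounded by a constant.

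The grid condition in (A2) is that of [8].

### A.2. Proof of Theorem 1

We use the following standard observation. Suppose a mixture of data distributions from $\mathcal P$ is within total variation distance $1/4$ of the data distribution under $P$. Then, with $P$-probability at least $3/4-2\alpha>1/2$, an honest band contains both $\mu^{(\nu)}$ and the mean derivative of some component of the mixture.

Fix a nonzero $C^\infty$ function $g$ supported in $(0,1)$, and put $\lambda=1/(4n)$. In each case we construct a random vector $\xi\in\mathbb R^m$ with
$$P(\xi\ne0)\le\lambda,\qquad\|\xi_j\|_{L^\eta}\le2,\qquad E\xi=c_1d\,\mathbf 1,\quad c_1\in[1/7,1/4].$$
Let $h=d^{1/(p-\beta)}\le1$. Add $c\,\xi_{ij}h^\beta g(s/h)$ to $X_{ij}(s)$, using copies of $\xi$ independent of each other and of the data. The mean changes by $cc_1h^pg(s/h)$. Since $\|h^\beta g(\cdot/h)\|_{(\beta)}\le C$, condition (2.1) holds for small $c$. The data are unchanged with probability at least $3/4$, while $\mu^{(\nu)}$ moves in supremum norm by a constant times $h^{p-\nu}=d^\gamma$. It remains to choose $\xi$ so that the dependence structure is preserved.

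In case 1, take $\xi=n^{1/\eta}b\mathbf 1$ with $b\sim\mathrm{Bernoulli}(\lambda)$. In case 3, take $\xi_j=(nm)^{1/\eta}b_j$ with i.i.d. $b_j\sim\mathrm{Bernoulli}(\lambda/m)$.

In case 2, let $e$ be a vector of independent uniform signs. The set $\{E[f(e)e]:|f|\le1\}$ is compact and convex. Its support function is $E|x^{\rm T}e|$, which is at least $|x|/\sqrt3$ by Hölder's inequality and $E(x^{\rm T}e)^4\le3|x|^4$. The set therefore contains the Euclidean ball of radius $1/\sqrt3$.

Put $u=(3\,\mathbf 1^{\rm T}\mathbf R^{-1}\mathbf 1)^{-1/2}\le1$. The vector $u\mathbf M^{\rm T}\mathbf R^{-1}\mathbf 1$ has norm $1/\sqrt3$, so it equals $E[\iota e]$ for some random sign $\iota$ with $E(\iota\mid e)=f(e)$. With a further independent uniform sign $e_0$, set
$$\omega=\iota\mathbf Me+\sqrt\lambda\,ue_0\mathbf 1 .$$
Then $E\omega=u\mathbf 1$ and $E\omega\omega^{\rm T}=\mathbf R+\lambda u^2\mathbf 1\mathbf 1^{\rm T}$. Also $|\omega_j|\le2\Lambda$, because $\Lambda\ge1$. For an independent $b\sim\mathrm{Bernoulli}(\lambda)$, it follows that $\mathrm{Cov}(b\omega)=\lambda\mathbf R$. Hence $\xi=\Lambda^{-1}n^{1/\eta}b\omega$ has the required properties, and the perturbed law lies in $\mathcal P_{\mathbf R}$. ∎

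### A.3. Bounds for the estimation error

**LEMMA 1.** *For a standard normal vector $\varepsilon\in\mathbb R^N$, $E\|T_h\varepsilon\|_\infty^2\le Cv_h^2$. Moreover,*
$$\|T_hf\|_\infty\le Ch^{\beta-\nu}\|f\|_{(\beta)},\qquad\|T_hf-f^{(\nu)}\|_\infty\le Ch^{p-\nu}\|f^{(p)}\|_\infty,$$
$$\|T_hf\|_{(\delta)}+h^{-\delta}\|T_hf-f^{(\nu)}\|_\infty\le C\|f\|_{(\nu+\delta)}.$$

PROOF: In the variable $s/h-k$, each fit uses at least $2p$ equispaced points of $[-1,1]$, spanning a length of at least $1/2$. By compactness, the normalized Gram matrices of the monomials are uniformly positive definite. Each coefficient of $\Pi_ky$ thus combines $O(Nh)$ observations with weights $O\{1/(Nh)\}$. The noise bound follows by taking the maximum of $O(1/h)$ Gaussian coefficients.

The sum in (2.2) reproduces polynomials of degree below $p$. Its $r$-th derivative at $s$ is at most $Ch^{-r}\max_{|l/N-s|\le2h}|y_l|$ in absolute value. Subtracting the appropriate Taylor polynomial at $s$ gives the three supremum norm bounds, and also $\|(T_hf)'\|_\infty\le Ch^{\delta-1}\|f\|_{(\nu+\delta)}$. For the Hölder bound, use this derivative bound at distances below $h$, and compare with $f^{(\nu)}$ at larger distances. ∎

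**LEMMA 2.** *For independent centred random functions $V_i$ and $0<x\le1$,*
$$E\Big\|\sum_iV_i\Big\|_{(x/2)}\le C_x\Big(\sum_iE\|V_i\|_{(x)}^2\Big)^{1/2}.$$

PROOF: Symmetrize, condition on the $V_i$, and put $v^2=\sum_i\|V_i\|_{(x)}^2$. By Khintchine's inequality, the values and increments of $\sum_ie_iV_i$ have $L^r$ norms at most $C_rv$ and $C_rv|s-t|^x$. Apply the Kolmogorov–Chentsov moment bound with $r>2/x$, and then Jensen's inequality. ∎

The next lemma combines Rademacher bounds [13] and their self-bounding property [6] with a quantity akin to the resilience of [19]. It loses no logarithmic factor.

**LEMMA 3.** *Let $W_1,\dots,W_k$ be i.i.d. integrable elements of $C[0,1]$ with mean $\vartheta$. Define $\hat S$ by (4.1), and let*
$$\Delta(\lambda)=\sup_{P(F)\le\lambda}\|E\{(W_1-\vartheta)1_F\}\|_\infty .$$
*For each $a\in(0,1)$ there is $C_a$, depending only on $a$, such that for $k\ge C_a$, with probability at least $1-a$,*
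$$\|\bar W-\vartheta\|_\infty\le C_a\hat S+2\Delta(C_a/k).$$

PROOF: Take $\vartheta=0$ and drop the subscript of the norm. Put $x=\log(4/a)$, and choose $M$ with $P(\|W_1\|>M)\le x/k\le P(\|W_1\|\ge M)$. Let
$$U_i=W_i1\{\|W_i\|\le M\},\qquad S=E_e\Big\|\sum_ie_iW_i\Big\|,\qquad S_U=E_e\Big\|\sum_ie_iU_i\Big\|.$$
Jensen's inequality gives $S_U\le S$ and $\max_i\|W_i\|\le S$.

Let $S_U^{(i)}$ omit the $i$-th term. Then $0\le S_U-S_U^{(i)}\le M$, and the triangle inequality gives $\sum_iS_U^{(i)}\ge(k-1)S_U$. By the Efron–Stein inequality, $\mathrm{Var}\,S_U\le M\,ES_U$.

Each of the following holds with probability at least $1-a/4$:

- $M\le\max_i\|W_i\|$, by the choice of $M$;
- at most $4x/a$ of the norms $\|W_i\|$ exceed $M$, by Markov's inequality;
- $\|\sum_i(U_i-EU_i)\|\le8ES_U/a$, by symmetrization and Markov's inequality;
- $ES_U\le2S_U+16M/a$, by Chebyshev's inequality.

Since $\|EU_1\|\le\Delta(x/k)$, together they give $k\|\bar W\|\le C_a'S+k\Delta(x/k)$. Finally, $S\le k\hat S+\sqrt k\|\bar W\|$, and the last term can be absorbed when $\sqrt k\ge2C_a'$. ∎

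**LEMMA 4.** *If $\xi_1,\dots,\xi_k$ are i.i.d. with $\|\xi_1\|_{L^\eta}\le b$, then with probability at least $1-a$,*
$$E\xi_1^2\le2k^{-1}\sum_i\xi_i^2+(1+4/a)b^2k^{2/\eta-1}.$$

PROOF: Put $M=b^2k^{2/\eta}$ and $u=E\min(\xi_1^2,M)$. The moment bound gives $E\xi_1^2\le u+M/k$. The average of the truncated squares has variance at most $Mu/k$. Hence either $u\le4M/(ak)$, or this average is at least $u/2$ with probability at least $1-a$. ∎

### A.4. Proof of Theorem 2

*Honesty of (4.2).* Let $a=\alpha/10$. Split $W_i=W_i^X+W_i^\varepsilon$ into signal and noise, with corresponding statistics $\hat S^X$ and $\hat S^\varepsilon$. Then $\hat S^X\le\hat S+\hat S^\varepsilon$, and Lemma 1 gives
$$E(\hat S^\varepsilon+\|\bar W^\varepsilon\|_\infty)\le Cv_h(nm)^{-1/2}.$$
Apply Markov's inequality to this sum and Lemma 3 to the $W_i^X$. With probability at least $1-2a$,
$$\|T_h\bar Y-\mu^{(\nu)}\|_\infty\le C\{\hat S+v_h(nm)^{-1/2}+h^{p-\nu}+\Delta(C/k)\}.$$
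Hölder's inequality and Lemma 1 give $\Delta(\lambda)\le Ch^{\beta-\nu}\lambda^\kappa$. This settles $\mathcal P_{\rm all}$ and $\mathcal P_{\rm iid}$.

For $P\in\mathcal P_{\mathbf R}$, put $\tau=\mathbf 1^{\rm T}\mathbf R\mathbf 1/m^2\le1$ and $V=\max_s\mathrm{Var}\{T_hX_{11}(s)\}$. Separability and the Cauchy–Schwarz inequality give $\Delta(\lambda)\le(\lambda\tau V)^{1/2}$. Apply Lemma 4 to the signal part of $T_hD_{i1\cdot}$ at a point attaining $V$, and Markov's inequality to its noise part. Then $V\le C\hat V$ with probability at least $1-2a$. This settles $\mathcal P_{\rm unc}$.

For $\mathcal P_{\rm sep}$, let $u=\mathrm{Var}\{N^{-1}\sum_lX_{11}(l/N)\}$. The same argument applied to $\bar D_{i\cdot\cdot}$ shows that, with probability at least $1-2a$,
$$\tau u\le C\{S_2+(mN)^{-1}+n^{2/\eta-1}\}\le C(S_2+1/m).$$
Since $ES_3=u+\sigma^2/N$, we have $u\ge aS_3-\sigma^2/N$ with probability at least $1-a$. Thus $\tau\le C\hat\tau$. The total failure probability is at most $7a<\alpha$.

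*Radius.* Let $P\in\mathcal P_0$. Conditionally on the signs, apply Lemmas 1 and 2 to the $nm$ independent centred curves. This gives $E\hat S\le C(1+v_h)(nm)^{-1/2}$. Also $ES_1\le C(1+v_h^2)$ and $ES_2\le C/m$. Lemma 4 with exponent $\min(\eta,4)$ gives $S_3\ge A^{-2}/4$ with probability at least $0.9$ when $n$ is large. For $n,N\ge n_0$, it follows that with probability at least $1/2$,
$$\mathrm{rad}\le C\{(1+v_h)(nm)^{-1/2}+h^{p-\nu}+h^{\beta-\nu}d\}.$$
The choice of $h$ yields the upper bound in (3.1).

*Lower bound.* Let $\phi(s)=1+s^\nu$ and $b=B/(2\|\phi\|_{(\beta)})$. Take $X_{ij}=\xi_{ij}\phi$, where the scores are i.i.d. with density proportional to $(b^2-x^2)_+^2$. This law lies in $\mathcal P_0$ for large $A$, and Theorem 1 gives the term $d^\gamma$.

For the other terms, shift all curves by a function $f$ and use the observation in Section A.2. For small $c$, each of the following shifts remains in $\mathcal P_{\rm iid}$.

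First take $f=c(nm)^{-1/2}\phi$. The square root of the score density is Lipschitz with compact support. The squared Hellinger distance between the two samples is therefore at most $Cc^2$.

Next take $f(s)=cN^{-p}g(Ns)$, which vanishes on the grid.

Finally put $n_*=nmN$ and $J=\lceil(n_*/\log n_*)^{1/(2p+1)}\rceil$. If $J>N$, the second term of (3.1) dominates the third. Otherwise, mix uniformly over $f_k(s)=cJ^{-p}g(Js-k)$, $0\le k<J$. Given the scores, the $J$ likelihood ratios are independent, with mean one and second moment
$$\exp\Big\{nm\sum_lf_k(l/N)^2/\sigma^2\Big\}\le n_*^{Cc^2}.$$
The mixture has $\chi^2$ divergence at most $n_*^{Cc^2}/J$, which is below $1/4$ for small $c$ and large $n_0$.

The $\nu$-th derivatives of these shifts give the first three terms of (3.1). ∎

### A.5. Preliminaries for the screened bands

The next lemma is a smoothed form of the classical duality between Kolmogorov's inequality and optimal differentiation [18]. See [10] for the statistical role of such dualities.

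**LEMMA 5.** *For every $\epsilon>0$ there are $\psi,g\in C_c^\infty(\mathbb R)$ and $u\ge0$ such that $\|\psi\|_1+u\le K+\epsilon$ and*
$$\Big|f^{(\nu)}(0)-\int\psi f\Big|\le u\|f^{(p)}\|_\infty$$
*whenever $f^{(p-1)}$ is Lipschitz, while $\|g\|_\infty\le1$, $\|g^{(p)}\|_\infty<1$ and $g^{(\nu)}(0)>K-\epsilon$.*

PROOF: Let $K_D$ be the supremum of $f^{(\nu)}(0)$ over $f\in C^p[-D,D]$ with $|f|,|f^{(p)}|\le1$. The intermediate derivatives of these functions are bounded uniformly in $D\ge1$. The Arzelà–Ascoli theorem therefore gives $\limsup_{D\to\infty}K_D\le K$. By the Hahn–Banach and Riesz theorems,
$$f^{(\nu)}(0)=\int f\,d\varpi_0+\int f^{(p)}d\varpi_1,\qquad f\in C^p[-D,D],$$
for signed measures whose total variations sum to $K_D$.

For small $x>0$, choose a smooth $\varphi$ supported in $[-x,x]$ with $\int\varphi=1$, vanishing moments of orders $1,\dots,p-1$, and $\|\varphi\|_1\le1+x$. To obtain it, take a probability density concentrated near zero, correct its small moments with fixed smooth functions dual to the monomials on $[-1,1]$, and rescale. Now apply the representation to $y\mapsto\int\varphi(z)f(y+z)\,dz$. This proves the claim with $\psi=\varphi*\varpi_0$ and $u=(1+x)(\|\varpi_1\|+x)$, for large $D$ and small $x$.

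For $g$, mollify a nearly extremal function, multiply it by a slowly varying cutoff, and multiply by a constant slightly below one. ∎

Each smoother $T$ in Section 4.2 satisfies, for small $\delta'\le\delta/2$,
$$\|Tf\|_{(\delta)}\le C\|f\|_{(\nu+\delta)},\quad\|Tf-f^{(\nu)}\|_\infty\le o(1)\|f\|_{(\nu+\delta)},\quad E\|T\bar\varepsilon_1\|_{(\delta')}^4\to0. \tag{A.1}$$
To verify this, note that its bandwidth satisfies $Nh^{2\nu+1}\ge n^c$ for large $n$. For $T_a^*$, this uses $2(p-\nu)\le p$.

For $T_h$, the first two claims follow from Lemma 1. For $T_a^*$ and $\|f\|_{(\nu+\delta)}\le1$, discretization changes the output by $O(h^{-\nu}/N)$ and its derivative by $O(h^{-\nu-1}/N)=o(1)$. By Lemma 5, $\psi$ differentiates polynomials of degree below $p$ exactly. Integration by parts therefore writes the undiscretized output as $\int\tilde\psi(x)f^{(\nu)}(s+hx)\,dx$, with $\tilde\psi\in C_c^\infty$ and $\int\tilde\psi=1$. The first two claims follow.

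For either smoother, $T\bar\varepsilon_1$ is Gaussian with standard deviation $O(v)$, where $v=(Nh^{2\nu+1})^{-1/2}$. Its derivative has standard deviation $O(v/h)$, so its increments have standard deviation $O\{v(|s-t|/h)^{2\delta'}\}$. Since $vh^{-2\delta'}\to0$ for small $\delta'$, the Kolmogorov–Chentsov bound gives the third claim.

Condition (2.1) bounds $\mu'$ uniformly. Hence we also have, uniformly over $\mathcal P_{\rm all}$,
$$\|T_a^*\mu-\mu^{(\nu)}\|_\infty\le u\|\mu^{(p)}\|_\infty h_a^{p-\nu}+o(n^{-\gamma}). \tag{A.2}$$

**LEMMA 6.** *Let $P_n\in\mathcal P_{\rm all}$ have means $\mu_n$, with $P_n(\mathcal E)$ bounded away from zero along a subsequence. Put $F_i=\{\|W_i\|_{(\delta')}^4>A'n\}$ and $\lambda_n=P_n(F_1)$. Let $\tilde P_n$ be the law of the data given that no $F_i$ occurs, and let $\vartheta_n$ be the mean of $W_1$ under $\tilde P_n$. Along a further subsequence:*

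1. *$n\lambda_n\to t<\infty$, and $P_n(\mathcal E')=\{e^{-t}+o(1)\}\tilde P_n(\mathcal E')$ for all events $\mathcal E'\subset\mathcal E$.*
2. *Under $\tilde P_n$, $\sqrt n(\bar W-\vartheta_n)$ converges weakly to a centred continuous Gaussian process $\tilde Z$. The conditional law of $\hat Z$ converges weakly, and its covariance uniformly, in probability to those of $\tilde Z$.*
3. *If a smoother satisfies $\|Tf\|_\infty\le b_n\|f\|_{(\beta)}$, its component of $\vartheta_n$ is uniformly within $b_nB\lambda_n^\kappa+o(n^{-1/2})$ of $T\mu_n$.*

*At a fixed regular $P$, we have $P(\mathcal E)\to1$, and $\hat Z$ converges as in part 2 to $(Z,\dots,Z)$. Each smoother also satisfies $\|T(\bar Y-\mu)-(\bar X-\mu)^{(\nu)}\|_\infty=o_P(n^{-1/2})$.*

PROOF: On $\mathcal E$ no $F_i$ occurs, so $P_n(\mathcal E')=(1-\lambda_n)^n\tilde P_n(\mathcal E')$. This gives part 1.

Under $\tilde P_n$ the $W_i$ are i.i.d. Let $u_n$ be the mean of $\|W_1\|_{(\delta')}^4$ under this law. The average defining $\mathcal E$ has variance at most $A'u_n$. Thus $\tilde P_n(\mathcal E)\le A'u_n/(u_n-A')^2$ when $u_n>A'$, and $u_n$ must be bounded.

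The covariance functions are therefore bounded and equicontinuous, and they converge uniformly along a subsequence. Lyapunov's theorem gives finite-dimensional convergence, and Lemma 2 gives tightness. The sample covariances converge pointwise by Chebyshev's inequality. They converge uniformly because their Hölder constants are bounded in probability. Lemma 2, applied conditionally, gives tightness of $\hat Z$. This proves part 2.

For part 3, write $E_{P_n}W_1-\vartheta_n=E_{P_n}(W_11_{F_1})-\lambda_n\vartheta_n$. By Hölder's inequality, the signal contributes at most $b_nB\lambda_n^\kappa$ to the first term. By (A.1), the noise contributes $o(1)\lambda_n^{1/2}$. The last term is $O(1/n)$.

At a regular $P$, (A.1) and the law of large numbers give $P(\mathcal E)\to1$. Moreover, $E\|T\bar Y_1-\bar X_1^{(\nu)}\|_\infty^2\to0$. Apply the argument for part 2 under $P$ to $(W_i,\bar X_i^{(\nu)})$. The joint limit is $(Z,\dots,Z)$, which proves the remaining claims. ∎

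We need one fact about a nonzero centred Gaussian process with continuous paths on a compact set. The distribution function $F$ of its supremum norm is log-concave [5], with $F(0)=0$ and $0<F<1$ on $(0,\infty)$. Hence $F$ is continuous and strictly increasing. The inverse of $\log F$ is convex, so the quantile function is locally Lipschitz on $(0,1)$. In particular, $q$ is continuous on $[0,t_\alpha]$.

### A.6. Proof of Theorem 3

*Part 1.* Suppose that along some sequence $P_n$ the noncoverage probability exceeds $\alpha$ by a fixed amount. The band is then nontrivial with probability bounded away from zero. So Lemma 6 applies, and $\tilde Z$ has variance at least $A^{-2}/2$ everywhere. By Lemma 1 and (4.3),
$$\|\vartheta_n-\mu_n^{(\nu)}\|_\infty\le C(h^{p-\nu}+h^{\beta-\nu}n^{-\kappa})+o(n^{-1/2})=o(n^{-1/2}).$$
Part 2 of Lemma 6 bounds the noncoverage under $\tilde P_n$ by $\alpha+o(1)$. Part 1 gives the same bound under $P_n$, a contradiction. Oracle efficiency follows from the last assertion of Lemma 6 and $h^{p-\nu}=o(n^{-1/2})$.

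*Part 2.* Fix $t\in(0,t_\alpha)$, and put $\lambda=t/n$ and $h=\lambda^{\kappa/(p-\beta)}$. With probability $\lambda$, replace all curves of a subject by $c\lambda^{-1/\eta}h^\beta\cos(s/h)$. The new mean is
$$\mu_n(s)=(1-\lambda)\mu(s)+ch^p\cos(s/h).$$
Because (2.1) is strict, the new law lies in $\mathcal P_{\rm all}$ for some $c>0$ independent of $t$. Its data distribution dominates $(1-\lambda)^n$ times the original one. An asymptotically honest band must therefore contain $\mu_n^{(\nu)}$ with $P$-probability at least $1-\alpha e^t-o(1)$.

The oscillating part of $\mu_n^{(\nu)}$ has amplitude $c\lambda^{\kappa\gamma}\ge c\sqrt{t/n}$, and its period tends to zero. The process $Z_n=\sqrt n(\bar X-\mu)^{(\nu)}$ converges weakly to $Z$, so it is asymptotically equicontinuous. If the band is oracle efficient, containing $\mu_n^{(\nu)}$ thus implies
$$\sup_s\{|Z_n(s)|+c\sqrt t\}\,\Omega(s,s)^{-1/2}\le Q_{1-\alpha}+o_P(1).$$
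Hence $Q_{1-\alpha e^t}\le Q_{1-\alpha}-c'\sqrt t$, with $c'>0$ independent of $t$. As $t\downarrow0$, this contradicts the local Lipschitz property of the quantiles. ∎

### A.7. Proof of Theorem 4

*Part 1.* Suppose again that noncoverage exceeds $\alpha$ by a fixed amount along a sequence, and apply Lemma 6. If $t\ge t_\alpha$, the noncoverage is at most $e^{-t}+o(1)\le\alpha+o(1)$.

If $t<t_\alpha$, use (A.2) and part 3 of Lemma 6 with $b_n=h_a^{-\nu}\|\psi\|_1$. Component $a$ of $\vartheta_n$ is within $n^{-\gamma}\{b_a(t)+o(1)\}$ of $\mu_n^{(\nu)}$. Since $\gamma\le1/2$, for large $n$ the band (4.5) covers whenever
$$\sqrt n\|\bar W-\vartheta_n\|_\infty\le\hat q(t)+\epsilon/6.$$
This fails with $\tilde P_n$-probability at most $\alpha e^t+o(1)$, also when $\tilde Z=0$. Multiplying by $e^{-t}$ gives a contradiction, so the band is asymptotically honest.

At a regular $P$, $\hat q\to q$ uniformly in probability, because $\hat q$ is monotone and $q$ is continuous. Using the same $a$ for both boundaries in (4.5) gives, on $\mathcal E$,
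$$\mathrm{rad}\le\max_{t,t'}\min_a\{\hat r_a(t)+\hat r_a(t')\}/2.$$
Each $b_a$ is affine, so (4.4) applies at $(t+t')/2$. If $p<2\nu$ or $q$ is concave, we obtain $n^\gamma\mathrm{rad}\le H(L)+2\epsilon/3+o_P(1)$. If $\mu^{(p)}=0$, then (A.2) and Lemma 6 show that all $T_a^*\bar Y$ agree up to $o_P(n^{-\gamma})$. Then $\mathrm{rad}\le\max_t\min_a\hat r_a(t)+o_P(n^{-\gamma})$, and the same bound follows.

*Part 2.* Suppose that $P(\mathrm{rad}\le wn^{-\gamma})\to1$ for some $w<H(L')$. Choose $t\in(0,t_\alpha)$ and $g$ from Lemma 5 so that
$$b=g^{(\nu)}(0)L'^{\,1-\gamma}(Bt)^\gamma$$
is positive, with $w<b$ if $p<2\nu$, and $w<b+q(t)$ if $p=2\nu$.

Let $g$ be supported in $(-D/2,D/2)$, and put $\lambda=t/n$ and $h=(B\lambda/L')^{1/p}$. Fix distinct interior points $s_1,\dots,s_r$ of $I$ and an odd integer $J$. For $j\le J$ set $s_{aj}=s_a+jDh$, and for each array $\omega$ of signs define
$$g_\omega(s)=B\sum_{a,j}\omega_{aj}\,g\{(s-s_{aj})/h\}.$$
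For large $n$ the supports are disjoint. Hence
$$|g_\omega|\le B,\qquad\lambda\|g_\omega^{(p)}\|_\infty=L'\|g^{(p)}\|_\infty<L',\qquad\lambda g_\omega^{(\nu)}(s_{aj})=\omega_{aj}bn^{-\gamma}.$$

Let $P_n\in\mathcal P_{\rm all}$ be any sequence whose data distributions are contiguous to those under $P$ and whose means satisfy $\|\mu_n^{(p)}-\mu^{(p)}\|_\infty\to0$. Replacing all curves of a subject by $g_\omega$ with probability $\lambda$ gives a law in $\mathcal P_{\rm all}$ for large $n$. As in Section A.6, the band contains
$$f_\omega=(1-\lambda)\mu_n^{(\nu)}+\lambda g_\omega^{(\nu)}$$
with $P_n$-probability at least $1-\alpha e^t-o(1)$, for each $\omega$.

Call $(a,j)$ good if the band at $s_{aj}$ contains both possible values of $f_\omega(s_{aj})$. If more than $J/2$ pairs are not good, the band contains at most a fraction $2^{-J/2}$ of the $f_\omega$. Put $\rho=1-\alpha e^t-2^{-J/2}$ and average over $\omega$. With $P_n$-probability at least $\rho-o(1)$, every $a$ has a majority of good $j$ and, by contiguity, $\mathrm{rad}\le wn^{-\gamma}$. On this event the midpoint $\hat c$ of the band satisfies, at each good pair,
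$$|\hat c(s_{aj})-\mu_n^{(\nu)}(s_{aj})|\le(w-b)n^{-\gamma}+O(1/n). \tag{A.3}$$
If $w<b$, this is impossible: take $P_n=P$ and $J$ so large that $\rho>0$.

It remains to treat $p=2\nu$ and $0\le w-b<q(t)$. Pick $x\in(w-b,q(t))$. By continuity of the paths of $Z$, we can choose the $s_a$ and $J$ so that
$$P\{\max_a|Z(s_a)|\le x\}<\rho. \tag{A.4}$$
Write the vector $\{(\bar X_1-\mu)^{(\nu)}(s_a)\}_{a\le r}$ as $\mathbf MU$, where $U$ is a linear function of it with identity covariance. By (A3), $U$ is bounded. For small $z$, the laws $dP_z=(1+z^{\rm T}U)\,dP$ form a family that is differentiable in quadratic mean at zero, with identity information. By exchangeability, all visits have the same mean $\mu+E(\bar X_1U^{\rm T})z$ under $P_z$. By (A3), $E(\bar X_1U^{\rm T})$ has a bounded $p$-th derivative. Thus $P_n=P_{z/\sqrt n}$ meets the conditions above for every fixed $z$.

Let $\hat\vartheta_a$ be the median over $j$ of $\hat c(s_{aj})-\mu^{(\nu)}(s_{aj})$. This estimator does not depend on $z$. Since $\sqrt n(\mu_n-\mu)^{(\nu)}(s_{aj})\to(\mathbf Mz)_a$, (A.3) gives
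$$\liminf_nP_{z/\sqrt n}\{\|\sqrt n\,\hat\vartheta-\mathbf Mz\|_\infty\le x\}\ge\rho\qquad\text{for every }z.$$
The data are a randomization of the curves, so the local asymptotic minimax theorem [20, Theorem 8.11] applies. For the bowl-shaped loss $1\{\|\cdot\|_\infty>x\}$, it states that
$$\sup_{\mathcal Z\text{ finite}}\liminf_n\max_{z\in\mathcal Z}P_{z/\sqrt n}\{\|\sqrt n\,\hat\vartheta-\mathbf Mz\|_\infty>x\}\ge P\{\|N(0,\mathbf M\mathbf M^{\rm T})\|_\infty>x\}.$$
The left side is at most $1-\rho$, while the right side exceeds $1-\rho$ by (A.4). This contradiction completes the proof. ∎
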